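# ITERATED-LOGARITHM ERROR BOUNDS FOR ENTROPY-REGULARIZED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a complementarity problem in $\Re^n$ is regularized by the entropy with parameter $\epsilon$, how fast does the regularized solution approach its limit point, and what can this point be? We study both questions without assuming monotonicity. For an analytic mapping and isolated regularized solutions, the distance to the limit point is bounded by a negative power of the $(n-1)$-fold iterated logarithm of $1/\epsilon$. For an affine mapping and $n\ge2$, isolation is automatic and $n-2$ logarithms suffice. Both counts are exact. For affine mappings with rational data, the components of the limits are exactly the nonnegative numbers definable without parameters in the real exponential field. Deciding whether such a component vanishes is Turing equivalent to Tarski's decision problem for this field. We apply the results to logit equilibria of finite games.

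**Keywords:** Complementarity problem, entropy regularization, error bound, logit equilibrium, o-minimal structure

**AMS subject classification:** 90C33, 90C31, 91A10, 03C64

## 1 Introduction

Given a continuous $F:\Re^n_+\mapsto\Re^n$, the complementarity problem (CP) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad F(x)^Tx=0. \tag{1}$$

Regularization methods replace $F$ by $F+\epsilon G$ and let $\epsilon$ decrease to zero. The three standard choices of $G_j(x)$ are $x_j$ (Tikhonov), $-1/x_j$ (log-barrier) and $\ln x_j$ (entropy). With the third, the regularized problem is the equation

$$x>0,\quad F(x)+\epsilon\ln x=0, \tag{2}$$

where $\ln$ acts componentwise. The variant $G_j(x)=\ln x_j+1$ reduces to (2) by rescaling $x$. Equation (2) also describes the logit equilibria of McKelvey and Palfrey [10], whose limits are used to select among Nash equilibria. Any limit point $\bar x$ of solutions $x^\epsilon$ of (2) solves (1). We wish to bound $\|x^\epsilon-\bar x\|$ in terms of $\epsilon$ and to understand which $\bar x$ is selected.

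For the Tikhonov and log-barrier choices with polynomial $F$, the regularized problem is semialgebraic. This gives convergence of a bounded, uniquely defined solution path, as in Sznajder and Gowda [14], and an error of order $\epsilon^\gamma$ for some $\gamma>0$. Basu and Mohammad-Nezhad [2] estimated $\gamma$ for the central path of a semidefinite program. Graña Drummond and Peterzil [7] used o-minimal structures to prove convergence of central paths with analytic data.

For the entropy choice, Cominetti and San Martín [3] showed that the error is exponentially small in $1/\epsilon$ for linear programs, and Weed [16] made the constants explicit. The closest work on the CP is that of Tseng [15, Proposition 3]. For pseudo-monotone $F$, he showed that $\bar x$ is the maximum-entropy solution, and if $F$ is also affine, his estimates bound the error by a power of $\epsilon$. For general analytic $F$, he bounded the distance to the solution set in terms of $\epsilon$ and of those components of $x^\epsilon$ that tend to zero. He estimated these components only in part, for affine $F$ and under a convexity assumption on the solution set.

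We determine the worst-case rate when no monotonicity or convexity is assumed. Let $\ln_m$ denote the $m$-fold iterated logarithm. If $F$ is analytic near $\bar x$ and each $x^\epsilon$ is an isolated solution of (2), then

$$\|x^\epsilon-\bar x\|\le\big(\ln_{n-1}(1/\epsilon)\big)^{-\gamma}$$

for some $\gamma>0$ and all small $\epsilon$. Isolation is automatic if $F$ is rational or has $P_0$ Jacobians. If $F$ is affine and $n\ge2$, then $n-1$ can be replaced by $n-2$. In the $P_0$ case, it can be replaced by the number of indices at which strict complementarity fails (see Proposition 1). Each of these counts is attained, the affine one by a triangular matrix of zeros and ones (see Proposition 2). The upper bound covers the logit equilibria of every finite game, and there are bimatrix games of size $(k+5)\times(k+4)$ whose logit equilibria all converge at the rate $1/\ln_k$ (see Proposition 3).

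We then turn to the limit point. For affine $F$ with rational data, every nonnegative number that is definable without parameters in the real exponential field occurs as a component of $\bar x$. Deciding whether a given component of $\bar x$ is zero is Turing equivalent to deciding the first-order theory of that field (see Proposition 4). Thus, although a linear CP can be solved by finite enumeration, an exact test for the support of the selected solution would settle Tarski's exponential function problem.

The proofs use several results from model theory, which we state where they are needed. That *some* finite number of logarithms suffices follows from the growth bounds of van den Dries and Miller [6]. The contribution of Propositions 1 and 2 is to find this number.

In our notation, $\ln_0t:=t$ and $\ln_{m+1}t:=\ln\ln_mt$. For $I\subset\{1,...,n\}$, $I^c$ is the complement of $I$ and $x_I$ is the corresponding subvector of $x$. We put $a^+:=\max\{a,0\}$. For positive functions, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants. The Jacobian of $F$ is $\nabla F$. A $P_0$-matrix is a square matrix whose principal minors are nonnegative.

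## 2 Error Bounds in Terms of the Regularization Parameter

We call a set or function *power-definable* if it is first-order definable, with real parameters, in the real field expanded by the restricted analytic functions and the powers $t\mapsto t^c$ ($c\in\Re$). We call it *definable* if the exponential function is also allowed. We use three known facts.

**(F1)** Both structures are o-minimal and admit analytic cell decomposition, and the first is polynomially bounded [6, 11]. See [5] for cells and dimension. In particular, a definable function of $t$ is continuously differentiable and of constant sign for large $t$, and it has a limit in $[-\infty,\infty]$.

For definable $f(t),g(t)\to\infty$, write $f\gg g$ if $\ln g/\ln f\to0$.

**(F2)** (Valuation inequality [4], which originates in [17].) Let $Y$ be a power-definable set of dimension $d$, let $z(t)$ be a definable curve in $Y$, and let $\phi_1,...,\phi_r$ be power-definable functions on $Y$. If the functions $f_i(t):=\phi_i(z(t))$ tend to $\infty$ and $f_1\gg\cdots\gg f_r$, then $r\le d$.

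**(F3)** (Ax [1, Theorem 3].) Let $w_1,...,w_l$ be analytic functions on a connected open subset of $\Re^2$, linearly independent over $\mathbb Q$ modulo constants. Then the field generated by the $w_i$ and $e^{w_i}$ has transcendence degree at least $l+\operatorname{rank}\nabla w$ over the constants, where the rank is the generic one.

**Proposition 1** *Consider an open set $\Omega\subset\Re^n$, an analytic $F:\Omega\mapsto\Re^n$, and a sequence $\Upsilon$ of positive scalars tending to zero. For $\epsilon\in\Upsilon$, let $x^\epsilon$ solve (2), and suppose $x^\epsilon\to\bar x\in\Omega$. Put $J:=\{j:\bar x_j>0\}$ and $k:=|J^c|$. Then the following hold, each bound being valid for some $\gamma>0$ and all sufficiently small $\epsilon\in\Upsilon$.*

(a). *If $x^\epsilon$ is an isolated solution of (2) for all small $\epsilon\in\Upsilon$, then*

$$\|(x^\epsilon-\bar x)_J\|\le\big(\ln_k(1/\epsilon)\big)^{-\gamma},\qquad\|x^\epsilon_{J^c}\|\le\big(\ln_{k-1}(1/\epsilon)\big)^{-\gamma}, \tag{3}$$

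*the second bound being void if $k=0$. In particular, $\|x^\epsilon-\bar x\|\le(\ln_{n-1}(1/\epsilon))^{-\gamma}$.*

(b). *If the components of $F$ are rational functions, then (2) has finitely many solutions for each small $\epsilon$, so (a) applies.*

(c). *If $F$ is affine and $n\ge2$, then $\|x^\epsilon-\bar x\|\le(\ln_{n-2}(1/\epsilon))^{-\gamma}$.*

(d). *If $\nabla F(x)$ is a $P_0$-matrix for all $x\ge0$ near $\bar x$, then (a) applies. Moreover, $\|x^\epsilon-\bar x\|\le(\ln_\nu(1/\epsilon))^{-\gamma}$, where $\nu:=|\{j:\bar x_j=F_j(\bar x)=0\}|$.*

**Proof.** Constant factors in these bounds can be absorbed by decreasing $\gamma$, so we ignore them.

(a). Let $U$ be a bounded open box around $\bar x$ whose closure lies in $\Omega$ and on which $x_j$ is bounded away from zero for $j\in J$. Put $t:=1/\epsilon$. The set of pairs $(t,x)$ such that $x\in U$ is an isolated solution of (2) is definable. Its fibers over $t$ are discrete, hence finite. For large $t$ it is therefore the union of the graphs of finitely many definable curves, each of which has a limit. All but finitely many $x^\epsilon$ lie on curves with limit $\bar x$. It suffices to treat one such curve $x(t)$. Let $z(t):=(t,x(t))$, and let $d$ be the least dimension of a power-definable set containing $z(t)$ for all large $t$.

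*Step 1: $d\le k+1$.* On $V:=(0,\infty)\times(U\cap\Re^n_{++})$, define

$$\Phi_j(t,x):=tF_j(x)+\ln x_j .$$

The function $\Phi_j$ is power-definable for $j\in J$. For $j\in J^c$ it is not, but its gradient is.

Choose a power-definable $Y\subset\{z\in V:\Phi_J(z)=0\}$ of dimension $d$ that contains a tail of the curve $z(t)$. If $Y$ is partitioned into finitely many power-definable cells, then one of them contains a tail by (F1), and this cell has dimension $d$ by minimality. So we may assume that $Y$ is an analytic cell. The same argument lets us pass to a relatively open subcell on which any given power-definable function is analytic.

Let $\Psi:Y\mapsto\Re^{k+1}$ be the restriction of $(t,\Phi_{J^c})$. Its differential is power-definable, so we may assume that $\Psi$ has constant rank. The fiber of $\Psi$ through $z(t)$ is then a manifold of dimension $d-\operatorname{rank}\Psi$. This fiber consists of solutions of (2) with the same $t$, so $z(t)$ is isolated in it. Hence $\Psi$ has rank $d$, and

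$$d\le k+1. \tag{4}$$

*Step 2: a differential field.* Let $\mathcal K$ be the field of germs at $t=\infty$ of the functions $\phi(z(t))$ with $\phi$ power-definable. It contains $t$, each $x_j$, and each $\ln x_j=-tF_j(x)$.

Since $\Psi(z(t))=(t,0)$ and $\Psi$ is an immersion, $z'(t)$ is the unique tangent vector to $Y$ at $z(t)$ that the differential of $\Psi$ maps to $(1,0)$. Thus $z'(t)$ is a power-definable function of $z(t)$. Any power-definable $\phi$ becomes analytic after shrinking $Y$, so the chain rule shows that $\mathcal K$ is closed under $d/dt$.

*Step 3: $\mathcal K$ skips no logarithm.* Suppose $u\in\mathcal K$ tends to $\infty$ and $\ln_mt\gg u$. We claim that $\mathcal K$ contains $f_0,...,f_m$ with $\ln f_i\asymp\ln_{i+1}t$.

Take $f_0:=t$. Given $f_i$ with $i<m$, put $s:=\ln f_i$ and

$$h:=\frac{f_i'/f_i}{u'/u}\in\mathcal K .$$

Regarded as a function of $s$, $\ln u$ has derivative $1/h$. It tends to $\infty$, so $1/h\le s^{-2}$ cannot hold for all large $t$. It is $o(\ln s)$ because $i+1\le m$, so $1/h\ge s^{-1/2}$ cannot hold for all large $t$ either. By (F1), eventually $s^{1/2}<h<s^2$. Thus $f_{i+1}:=h$ has the required property.

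*Step 4: counting.* Fix $j$ such that $x_j(t)$ is not eventually constant, and put $u:=1/|x_j-\bar x_j|\in\mathcal K$. For any $m\ge0$, the ratio $\ln u/\ln_{m+1}t$ has a limit in $[0,\infty]$. If the limit is positive, then

$$|x_j(t)-\bar x_j|\le(\ln_mt)^{-\gamma} \tag{5}$$

for some $\gamma>0$ and all large $t$. If it is zero, Step 3 gives a chain

$$f_0=t\gg f_1\gg\cdots\gg f_m\gg u \tag{6}$$

in $\mathcal K$. When $j\in J^c$, this chain can be extended by $\ln u=-\ln x_j\in\mathcal K$. By (F2), failure of (5) therefore implies

$$d\ge m+2\ \text{ if } j\in J,\qquad d\ge m+3\ \text{ if } j\in J^c. \tag{7}$$

Comparing (7) with (4), we see that (5) holds with $m=k$ for $j\in J$ and with $m=k-1$ for $j\in J^c$. This proves (3). The last assertion follows because $k\le n-1$ whenever $J\ne\emptyset$.

(b). The set $Z$ of all $(\epsilon,x)$ with $\epsilon>0$ that satisfy (2), with $F$ taken on its natural domain, is definable. If its fiber is infinite for arbitrarily small $\epsilon$, then $\dim Z\ge2$. In that case there is an analytic immersion $\sigma\mapsto(\epsilon(\sigma),x(\sigma))$ of a two-dimensional disc into $Z$.

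Among the functions $\ln x_j(\sigma)$, choose a maximal family $w_1,...,w_l$ that is linearly independent over $\mathbb Q$ modulo constants. Every $x_j$ is algebraic over the field generated by the constants and $e^{w_1},...,e^{w_l}$, and $\ln x_j=-F_j(x)/\epsilon$. So the transcendence degree in (F3) is at most $l+1$. It follows that $\operatorname{rank}\nabla x=\operatorname{rank}\nabla w\le1$.

If $x$ is not constant, then $\epsilon=-F_j(x)/\ln x_j$ on an open subset for some $j$. Whether or not $x$ is constant, the map $(\epsilon,x)$ therefore has rank at most one on an open set. This is a contradiction.

(c). Let $F(x)=Mx+q$. By (b), we may work with a curve $x(t)$ as in (a). Suppose (5) fails for some $j$ with $m=n-2$. Then (4) and (7) give

$$d=n\ \text{ if } j\in J,\qquad d=n+1\ \text{ if } j\in J^c. \tag{8}$$

In both cases the chain found in Step 4 has length $d$. By (F2), $\mathcal K$ contains no $f\gg t$. Hence each $1/x_i$ is bounded by a power of $t$, and $F(x(t))=O(\ln t/t)$. It follows that $F(\bar x)=0$ and $M(x(t)-\bar x)=O(\ln t/t)$.

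Since (5) fails, $M$ must be singular. Choose $c\ne0$ with $c^TM=0$. Then $c^T\ln x=-tc^TM(x-\bar x)=0$, so $x(t)$ lies in the power-definable set

$$\{x>0:\textstyle\prod_ix_i^{c_i}=1\},$$

which has dimension $n-1$. Thus $d\le n$, and (8) forces $j\in J$. As $x_j$ is not eventually constant, we have $\ln x_j\neq0$ and $t=-\ln x_j/F_j(x)$ for large $t$. Since $j\in J$, this expresses $t$ as a power-definable function of $x$. Hence $d\le n-1$, contradicting (8).

(d). If $A$ is a $P_0$-matrix and $D$ is a positive diagonal matrix, then $\det(A+D)\ge\prod_iD_{ii}$. Cramer's rule gives

$$\|(A+D)^{-1}\|\le C\prod_i(1+1/D_{ii}), \tag{9}$$

with $C$ depending only on $n$ and a bound on $\|A\|$. Taking $D_{ii}=\epsilon/x^\epsilon_i$ shows that $x^\epsilon$ is a nonsingular, hence isolated, solution of (2).

Let $K:=\{j:F_j(\bar x)>0\}$ and $I:=K^c$. By (2), $\|x^\epsilon_K\|\le e^{-\rho/\epsilon}$ for some $\rho>0$ and all small $\epsilon$. We may assume $I\neq\emptyset$. For $\theta\in[0,1]$, consider the equation

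$$F_I(y,\theta x^\epsilon_K)+\epsilon\ln y=0,$$

which is solved by $y=x^\epsilon_I$ at $\theta=1$. By (9) and the implicit function theorem, this solution can be continued in $\theta$. As long as it stays near $\bar x_I$, it moves with speed $O(\epsilon^{-n}e^{-\rho/\epsilon})$ and satisfies $y_i\ge e^{-C'/\epsilon}$ for a constant $C'$. For small $\epsilon$, the continuation thus reaches $\theta=0$ at a point $y^\epsilon$ exponentially close to $x^\epsilon_I$.

This point is a nonsingular solution of (2) for the mapping $y\mapsto F_I(y,0)$. Its limit $\bar x_I$ has exactly $\nu$ zero components. Applying (a) to $y^\epsilon$ completes the proof. ∎

**Note 1.** The link between iterated logarithms and the number of growth classes in a differential field of germs, used in Step 3, goes back to Rosenlicht [13]. What is specific to (2) is that $\ln x_j$ already lies in $\mathcal K$, and that only the vanishing components contribute to the bound (4).

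**Note 2.** Isolation cannot be dropped from part (a). The mapping $F(x)=-(\ln x_1)\ln x$ is analytic near $(1,1)$, and (2) holds with $x_1=e^\epsilon$ and $x_2$ arbitrary.

The next proposition shows that the numbers of logarithms in Proposition 1 cannot be reduced.

**Proposition 2** *Let $n\ge2$ and $F_j(x):=x_1+\cdots+x_j$ for $j<n$. For each of the following choices of $F_n$, $\nabla F(x)$ is a $P_0$-matrix on $\Re^n_+$, (2) has a unique solution $x^\epsilon$ for each $\epsilon>0$, and $x^\epsilon_j\sim\epsilon\ln_j(1/\epsilon)$ for $j<n$.*

(a). *If $F_n(x)=x_{n-1}$, then $x_n^\epsilon\sim\ln_{n-1}(1/\epsilon)/\ln_{n-2}(1/\epsilon)$.*

(b). *If $F_n(x)=x_{n-1}x_n$, then $x_n^\epsilon\sim\ln_n(1/\epsilon)/\ln_{n-1}(1/\epsilon)$.*

(c). *If $F_n(x)=x_{n-1}(x_n-2)$, then $2-x_n^\epsilon\sim\ln2/\ln_{n-1}(1/\epsilon)$.*

**Proof.** The Jacobian is lower triangular with nonnegative diagonal. The equations (2) can be solved one at a time, and the $j$th is strictly increasing in $x_j$ from $-\infty$ to $\infty$. This gives the $P_0$ property, existence and uniqueness.

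Put $u_0:=1/\epsilon$ and define $u_j>0$ by $u_je^{u_j}=u_{j-1}$. Then $u_j\sim\ln_j(1/\epsilon)$, and

$$e^{-(u_1+\cdots+u_j)}=\prod_{i=1}^j\frac{u_i}{u_{i-1}}=\epsilon u_j .$$

Hence $x_j^\epsilon=\epsilon u_j$ for $j<n$.

In case (a), $x^\epsilon_n=e^{-u_{n-1}}=u_{n-1}/u_{n-2}$. In case (b), the last equation is $u_{n-1}x_n=-\ln x_n$, whose solution is $e^{-u_n}=u_n/u_{n-1}$. In case (c), it is $u_{n-1}(2-x_n)=\ln x_n$, so $x_n^\epsilon$ lies in $(1,2)$ and tends to 2 at the stated rate. ∎

**Note 3.** Case (a) matches Proposition 1(c). Cases (b) and (c) match the two bounds in (3), and case (c) also matches Proposition 1(d). Replacing $F_n$ in case (a) by $\beta x_{n-1}$, with $\beta>0$, raises $x_n^\epsilon$ to the power $\beta$. So $\gamma$ in Proposition 1(c) must depend on the data.

**Example 1.** Take case (a) with $n=5$, so that

$$F(x)=\begin{bmatrix}1&0&0&0&0\\1&1&0&0&0\\1&1&1&0&0\\1&1&1&1&0\\0&0&0&1&0\end{bmatrix}x .$$

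The solution set of (1) is the nonnegative $x_5$-axis, and $x^\epsilon\to0$. At $\epsilon=10^{-100}$ we have $(u_1,...,u_4)\approx(224.8,\,4.02,\,1.21,\,0.64)$. Thus $x^\epsilon$ is within $10^{-97}$ of the solution set, while $x_5^\epsilon\approx0.53$. The solution set is convex, so [15, Proposition 3(c3)] applies, and $x_5$ is the one component that it leaves unestimated.

We now apply these results to games. A mixed strategy profile of a finite game is a *logit equilibrium* with precision $\lambda>0$ if each player uses each pure strategy with probability proportional to $\exp(\lambda\cdot\text{its expected payoff})$.

**Proposition 3** (a). *Consider a finite game in which player $i$ has $m_i$ pure strategies, and let $n:=\sum_i(m_i-1)\ge1$. If logit equilibria $p^\lambda$ converge to $\bar p$ along a sequence $\lambda\to\infty$, then $\|p^\lambda-\bar p\|\le(\ln_{n-1}\lambda)^{-\gamma}$ for some $\gamma>0$ and all large $\lambda$ in the sequence.*

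(b). *For each $k\ge1$, there exist a $(k+5)\times(k+4)$ bimatrix game with payoffs in $\{0,\pm\frac12,\pm1\}$ and a profile $\bar p$ such that $\|p^\lambda-\bar p\|\asymp1/\ln_k\lambda$ as $\lambda\to\infty$, for every choice of logit equilibria $p^\lambda$.*

**Proof.** (a). For each player, fix a reference strategy in the support of $\bar p$. Let $x\in\Re^n_{++}$ list the probabilities of the other strategies, each divided by the probability of its owner's reference strategy. The equilibrium conditions become (2) with $\epsilon=1/\lambda$, where $F_j$ is a difference of expected payoffs. This $F$ is rational and has no poles on $\Re^n_+$. Apply Proposition 1(a),(b).

(b). Call the players 0 and 1. Each has a null strategy with payoff zero. We identify every other strategy with the ratio $v$ of its probability to that of its owner's null strategy. To each $v$ we assign an affine form $\ell_v$ in the opponent's ratios. The coefficients of $\ell_v$ are the payoffs of $v$, and its constant term is the payoff against the null strategy. The logit equilibria are then the positive solutions of the equations $\epsilon_i\ln v=\ell_v$, where $i$ is the owner of $v$ and

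$$\epsilon_i:=(1+\text{sum of the opponent's ratios})/\lambda .$$

Read the names of players and the subscripts of $\epsilon$, $r$, $s$ modulo 2. The game is given by

$$\begin{aligned}
\epsilon_i\ln s_i&=r_i-\tfrac12,&\epsilon_{i+1}\ln r_i&=-s_i&&(i=0,1),\\
\epsilon_j\ln a_j&=b_j-1,&\epsilon_{j+1}\ln b_j&=h_j-a_j&&(j=1,...,k+1),\\
\epsilon_k\ln c&=-a_{k+1},
\end{aligned}$$

where the subscript of $\epsilon$ indicates the owner, $h_1:=\frac12-r_0$, and $h_{j+1}:=b_j-r_j-\frac12$. Each right-hand side involves only the opponent's ratios. The owner of $c$ has $k+5$ strategies and the other player has $k+4$. At a solution,

$$h_1=\epsilon_0\ln(1/s_0),\qquad h_{j+1}=\epsilon_j\ln(a_j/s_j). \tag{10}$$

We first show that all ratios are at most 1 for large $\lambda$. Clearly $r_i<1$, $c<1$ and $h_1\le1$. Suppose $h_j\le1$. If $a_j>1$, its two equations would give both $b_j>1$ and $b_j<1$. Hence $a_j\le1$, so $b_j\le1$ and $h_{j+1}\le1$. Finally, $s_i>1$ would give $r_i>\frac12$, and then $s_i<\epsilon_{i+1}\le(k+4+s_i)/\lambda$, which is impossible for large $\lambda$. It follows that $\epsilon_0\asymp\epsilon_1\asymp1/\lambda$.

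Writing $s_i=\epsilon_{i+1}\sigma$, we have $e^{-\sigma}-\epsilon_i\ln(\epsilon_{i+1}\sigma)=\frac12$. The left side is decreasing in $\sigma$ and tends pointwise to $e^{-\sigma}$, so $\sigma\to\ln2$. Thus $s_i\asymp1/\lambda$ and $h_1\asymp(\ln\lambda)/\lambda$.

Suppose $h_j\asymp(\ln_j\lambda)/\lambda$. The number $a_j$ solves

$$a+\epsilon_{j+1}\ln(1+\epsilon_j\ln a)=h_j .$$

The left side is increasing in $a$. For $1/\lambda\le a\le1$, its second term is nonpositive and is $O(\lambda^{-2}\ln\lambda)$. Hence $0\le a_j-h_j\le\lambda^{-3/2}$ for large $\lambda$. So $a_j/s_j\asymp\ln_j\lambda$, and (10) gives $h_{j+1}\asymp(\ln_{j+1}\lambda)/\lambda$. By induction these estimates hold for all $j$, and

$$c=e^{-a_{k+1}/\epsilon_k}\sim e^{-h_{k+1}/\epsilon_k}=s_k/a_k\asymp1/\ln_k\lambda .$$

The other ratios satisfy $(s_i,r_i,a_j,b_j)=(0,\frac12,0,1)+O(\lambda^{-1}\ln\lambda)$. The map from bounded ratios to probabilities is bi-Lipschitz, so the claim follows. ∎

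## 3 Possible Limiting Solutions and the Selection Problem

In this section $F(x)=Mx+q$ with $M$ and $q$ rational. We call $(M,q)$ *convergent, with limit $\bar x$,* if (2) is solvable for every $\epsilon>0$, the solutions for all $\epsilon>0$ lie in one bounded set, and $x^\epsilon\to\bar x$ as $\epsilon\to0$ for every choice of solutions. The *selection problem* is to determine $\bar x_1$, given a pair $(M,q)$ that is promised to be convergent with $\bar x_1\in\{0,1\}$.

Let $\Re_{\exp}$ denote the ordered real field with the exponential function. *Tarski's problem* is to decide which first-order sentences are true in $\Re_{\exp}$. Macintyre and Wilkie [9] proved it decidable under Schanuel's conjecture, and no unconditional proof is known to us. By an *exponential polynomial* we mean an element of $\mathbb Q[z_1,...,z_m,e^{z_1},...,e^{z_m}]$. By adding variables and summing squares, any existential formula can be effectively rewritten as the solvability of a single equation $g=0$, with $g$ an exponential polynomial. We use three further facts.

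**(F4)** (Wilkie [17].) Every formula without parameters is equivalent in $\Re_{\exp}$ to an existential formula without parameters.

**(F5)** (Wilkie [17, Theorem 5.1].) If an exponential polynomial $g$ has a zero in $\Re^m$, then it has a zero $a$ such that $f(a)=0$ and $\nabla f(a)$ is nonsingular, for some $m$-tuple $f$ of exponential polynomials.

**(F6)** (Macintyre and Wilkie [9], unconditionally.) The theory of $\Re_{\exp}$ is axiomatized by a recursive set of sentences together with the true existential sentences.

**Proposition 4** (a). *A number $\alpha\ge0$ equals $\bar x_1$ for some convergent rational pair $(M,q)$ if and only if $\alpha$ is definable without parameters in $\Re_{\exp}$.*

(b). *The selection problem and Tarski's problem are Turing equivalent.*

**Proof.** The limit of a convergent rational pair is described by a first-order formula without parameters, which can be written down from $(M,q)$. This proves necessity in (a) and reduces the selection problem to Tarski's problem.

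For the converses, we build systems with one equation $\epsilon\ln v_i=\ell_i$ for each variable $v_i$, where $\ell_i$ is an affine form with rational coefficients. Such a system is an instance of (2).

*Step 1: a variable close to $\epsilon$.* Start with

$$\begin{gathered}
\epsilon\ln v_1=-v_1,\qquad\epsilon\ln v_2=-v_1/2,\qquad\epsilon\ln v_3=v_2+v_4-1,\\
\epsilon\ln v_4=-v_3,\qquad\epsilon\ln v_5=v_2+v_4-1+v_1/2 .
\end{gathered} \tag{11}$$

Then $v_1\sim\epsilon\ln(1/\epsilon)$, $v_2=\sqrt{v_1}$ and $v_5=v_3/v_2$. With $v_3=\epsilon s$, the third and fourth equations reduce to

$$\epsilon\ln(\epsilon s)+1-e^{-s}-v_2=0 .$$

The left side increases from $-\infty$ to $\infty$, so (11) has a unique solution. At $s=v_2(1\pm\epsilon^{1/3})$, the left side equals $\pm v_2\epsilon^{1/3}+O(\epsilon\ln(1/\epsilon))$. Since $v_2\epsilon^{1/3}\ge\epsilon^{5/6}$ for small $\epsilon$, the root lies between these two points. Therefore

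$$v_5/\epsilon=1+O(\epsilon^{1/3}),\qquad(v_1,...,v_5)=(0,0,0,1,0)+O(\epsilon^{1/3}). \tag{12}$$

The solution is continuous in $\epsilon$, and each $v_i$ tends to 1 as $\epsilon\to\infty$. So $v_1,...,v_5$ and $v_5/\epsilon$ are bounded over all $\epsilon>0$.

*Step 2: evaluating functions.* Let $\mathcal E$ be the class of functions of $z\in[0,1]^m$ obtained from the coordinates and rational constants by sums, products, positive parts and exponentials. These functions are Lipschitz. Treating $z$ as a parameter, we enlarge (11) while preserving the following property:

(P) For all $z\in[0,1]^m$ and $\epsilon>0$, the system has a unique positive solution $v(z,\epsilon)$. It is continuous in $z$ and bounded uniformly in $(z,\epsilon)$. As $\epsilon\to0$, we have $v_i(z,\epsilon)=\bar v_i(z)+O(\epsilon^{1/3})$ uniformly in $z$, with $\bar v_i\in\mathcal E$.

We add a new variable $v$ in one of three ways.

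(i). Given a rational affine form $\ell$ in $z$ and the existing variables, add $\epsilon\ln v=\ell-v$. This determines $v$ uniquely, and $v\le\max\{1,\ell\}$. For small $\epsilon$,

$$|v-\ell^+|=O(\epsilon\ln(1/\epsilon)). \tag{13}$$

Indeed, if $v\ge\epsilon$ then $|v-\ell^+|\le|v-\ell|=\epsilon|\ln v|$, and if $v<\epsilon$ then $\ell<v<\epsilon$.

(ii). Add $\epsilon\ln v=\ell_i+\ell_j$, where $\ell_i$ and $\ell_j$ are the right-hand sides for $v_i$ and $v_j$. Then $v=v_iv_j$ exactly.

(iii). First create $v'=v_5v_i$ by (ii), and then add $\epsilon\ln v=\pm v'$. Then $v=\exp(\pm v_iv_5/\epsilon)$. This is uniformly bounded and, by (12), equals $e^{\pm\bar v_i}+O(\epsilon^{1/3})$.

Each operation preserves (P). Say that $h$ is *represented* if it is a rational affine combination of $z$ and the $\bar v_i$. If $h$ is represented, then (i) creates variables with limits $h^+$ and $(-h)^+$. We have $h=h^+-(-h)^+$ and $e^h=e^{h^+}e^{-(-h)^+}$, so (ii) and (iii) let us represent products and exponentials of represented functions. By induction, for any finite list of expressions $h\in\mathcal E$ we can effectively construct a system that satisfies (P) and has a variable with limit $h^+$ for each $h$ in the list.

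*Step 3: solving equations.* Let $T:[0,1]^m\mapsto\Re^m$ have components in $\mathcal E$ and Lipschitz constant at most $\frac12$ in the maximum norm. Its truncation

$$\hat T_i:=\big(1-(1-T_i)^+\big)^+$$

is a contraction of $[0,1]^m$ and has a unique fixed point $a$. Construct a system satisfying (P) that includes variables $w_i$ with limits $(1-T_i)^+$. Now make $z$ a variable as well, by adding

$$\epsilon\ln z_i=1-w_i-z_i,\qquad i=1,...,m. \tag{14}$$

Every positive solution of the enlarged system has $z_i<1$, because $w_i>0$. Its other variables are therefore given by $v(z,\epsilon)$, and all solutions are uniformly bounded. A solution exists for every $\epsilon$, by Brouwer's theorem applied to the map that sends $z$ to the solution of (14) with $w=w(z,\epsilon)$ held fixed.

By (P) and (13), every solution satisfies $z=\hat T(z)+O(\epsilon^{1/3})$. Hence

$$z=a+O(\epsilon^{1/3}),\qquad v=\bar v(a)+O(\epsilon^{1/3}). \tag{15}$$

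The enlarged system is thus a convergent rational pair. For any prescribed $h\in\mathcal E$, we can arrange that one of its variables tends to $h(a)^+$.

*Step 4: testing for zero.* Given $g\in\mathcal E$, include in Step 3 a variable $v$ with limit $|g(a)|$, and create $v'=v^4$ by using (ii) twice. Add one more variable $\xi$ with $\epsilon\ln\xi=-v'$, so that $\xi=e^{-v^4/\epsilon}\in(0,1)$. If $g(a)=0$, then $v^4=O(\epsilon^{4/3})$ by (15), and $\xi\to1$. Otherwise $\xi\to0$. Listing $\xi$ first, we obtain an instance of the selection problem whose answer tells whether $g(a)=0$.

*Step 5: conclusion.* Consider triples $(f,B,Q)$ consisting of an $m$-tuple $f$ of exponential polynomials, a rational $m\times m$ matrix $B$, and a closed cube $Q$ with rational vertices and sides parallel to the axes. Call the triple *admissible* if

$$\max_{z\in Q}\|I-B\nabla f(z)\|_\infty<\tfrac12 .$$

The left side can be computed to any accuracy, so the admissible triples are recursively enumerable.

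For an admissible triple, rescale $Q$ to $[0,1]^m$ and apply Steps 3 and 4 to $T(z):=z-Bf(z)$. Let $a(f,B,Q)\in Q$ be the resulting fixed point, in the original coordinates. If $f$ has a zero in $Q$, that zero is $a(f,B,Q)$. Every nonsingular zero $a$ of $f$ arises in this way: take $B$ close to $\nabla f(a)^{-1}$, and take $Q$ to be a small cube containing $a$. By (F5), for every exponential polynomial $g$,

$$g\text{ has a real zero}\iff g(a(f,B,Q))=0\text{ for some admissible }(f,B,Q). \tag{16}$$

Let $\alpha\ge0$ be definable without parameters. By (F4), $\{\alpha\}$ is the projection to the first coordinate of the zero set of some $g$. By (16), $\alpha$ is the first coordinate of some $a(f,B,Q)$. Step 3 then gives a convergent rational pair with a variable tending to $\alpha$. This proves (a).

Given an oracle for the selection problem, Step 4 and (16) let us enumerate the exponential polynomials that have a real zero, and hence the true existential sentences. By (F6), we can then enumerate all true sentences. Any sentence or its negation eventually appears in this list, so the oracle decides Tarski's problem. This proves (b). ∎

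**Note 4.** The situation is simpler for the other two standard regularizations, and for monotone problems. With the Tikhonov or log-barrier choice, the limit of a convergent rational instance is definable in the ordered real field. It is therefore algebraic and exactly computable. With the entropy and positive semidefinite $M$, the limit minimizes $\sum_j(x_j\ln x_j-x_j)$ over the solution set [15, Proposition 3(c1)], which is a rational polyhedron. The optimality conditions on the relevant face are monomial equations, so the limit is again algebraic.

**Note 5.** When $m=0$, Step 3 is not needed. Up to reordering, $M$ is then block triangular, with diagonal blocks $[0]$, $[1]$ and one skew-symmetric block of order two. So $M$ is a $P_0$-matrix. The selection problem for $P_0$-matrices thus already contains the problem of deciding whether a constant built from the rationals by sums, products and exponentials is zero. Richardson's procedure [12] for such constants relies on Schanuel's conjecture for termination. For a different optimization problem tied to Tarski's problem, the training of sigmoidal networks, see Hankala et al. [8].

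**Note 6.** Associate with $(M,q)$ the symmetric two-player game with strategies $0,...,n$ and payoff matrix

$$-\begin{bmatrix}0&0\\q&M\end{bmatrix}.$$

A mixed strategy $p$ is a symmetric logit equilibrium if and only if $x:=(p_1,...,p_n)/p_0$ solves (2) with $\epsilon=(1+\sum_jx_j)/\lambda$. If $(M,q)$ is convergent, all symmetric logit equilibria therefore tend to $(1,\bar x)/(1+\sum_j\bar x_j)$. So, for symmetric games with rational payoffs whose symmetric logit equilibria have a single limit, deciding whether a given strategy is in the support of this limit is also Turing equivalent to Tarski's problem.

## 4 Summary and Open Questions

For analytic mappings and isolated regularized solutions, we have found the exact number of logarithms in the worst-case error of entropy regularization. It is $n-1$ in general and $n-2$ for affine mappings with $n\ge2$. For rational affine data, we have identified the numbers that occur as components of limits and shown that the selection problem is Turing equivalent to Tarski's problem. The following questions remain.

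**Q1.** How many logarithms are needed when $F$ is affine with a symmetric matrix, as in nonconvex quadratic programming?

**Q2.** For $m\times m$ bimatrix games, Proposition 3(a) shows that $2m-3$ logarithms suffice, while the games in Proposition 3(b) need about one logarithm per row. What is the exact number?

**Q3.** Does Proposition 4(b) remain true when the selection problem is restricted to $P_0$-matrices?
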